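# Limits of Control under Coupled Time-Varying Funnel Constraints on Quadratic Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which quadratic output maps allow a system with $n$ inputs to satisfy every strictly feasible choice of $m$ time-varying funnel constraints. The outputs are time-invariant polynomials of degree at most two in the position. They are assumed to be norm-coercive and to determine the position on a dense set. We prove that exactly one of two cases occurs. In the first, all outputs are affine combinations of $n$ of them that form a global coordinate system, and the low-complexity controller of Mehdifar, Lindemann, Bechlioulis and Dimarogonas handles all strictly feasible bounds. In the second, there are arbitrarily slow periodic bounds, feasible at every instant with a margin $\mu>0$, that every continuous trajectory violates by at least $\mu$ in each period. Hence, in this class, no controller can give a guarantee for all bounds beyond the composition of those authors' two sufficient conditions. The dichotomy fails for cubic outputs and for two-to-one quadratic outputs. Finally, when the position coordinates themselves carry funnels, we also allow one-sided quadratic constraints and show that $\mu$ can be arbitrarily large unless all constraints are concave.

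## I. Introduction

Time-varying bounds on the outputs of a nonlinear system are a common way to state safety and performance requirements. Funnel control [2] and prescribed performance control [3], [4] enforce such bounds by closed-form feedback. Their hypotheses concern the plant and the output map, and once these are verified the user may choose the bounds freely. In their standard form, however, they treat only as many outputs as there are inputs.

Mehdifar, Lindemann, Bechlioulis and Dimarogonas [1], extending [5], allow any number of coupled constraints. They merge the constraints into one log-sum-exp function $\alpha$ and follow its gradient. Their guarantee requires $-\alpha$ to be invex, meaning that every critical point of $\alpha$ is a global maximizer. Lemma 3 of [1] gives two conditions that ensure this for all bounds:

- **Condition I:** all constraints are concave. In particular, every output that carries a funnel is affine.
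- **Condition II:** the constraints are exactly $n$ funnels, whose outputs form a diffeomorphism of $\mathbb R^n$.

Thus coupled funnels are covered when they are affine, and nonlinear funnels when they are decoupled. Relaxing invexity is listed in [1] as future work.

Subsequent work treats conflicting hard and soft constraints [6] and star-shaped funnels [7]. It is also known that log-sum-exp smoothing can close a passage that the original constraints leave open [8], and that coercive invex functions have connected sublevel sets [9]. To our knowledge, it has remained open whether some other controller could handle coupled nonlinear funnels of the kind used in [1] for all feasible bounds.

In this paper we answer this question for quadratic outputs. Every example in [1] has degree at most two in the position. We consider time-invariant, norm-coercive quadratic maps that determine the position on a dense set. For these, a feasible trajectory exists for all strictly feasible funnel bounds if and only if the map is an affine map, as in Condition I, composed with a diffeomorphism, as in Condition II. Necessity uses only continuity of the trajectory. It therefore applies to hybrid and predictive controllers, even with an exact model, unbounded inputs and full preview of the bounds.

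The problem reduces to the connectedness of preimages of coordinate boxes. Closely related properties have been studied in approximation theory [10] and in tame geometry [11]. Many curved monotone graphs have them, so connectedness alone does not force affine structure. What forces it here is that a real quadratic map which is one-to-one at its regular points has a *rational* inverse. We prove this by continuing to complex arguments the midpoint identity behind the quadratic case of the Jacobian conjecture [12], [13]. Our last step adapts the homological method used for injective real polynomial maps in [14], [15].

**Notations:** $\mathcal I_1^m=\{1,\dots,m\}$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are componentwise. A *box* is a product of nonempty open intervals, which may be unbounded. The empty set counts as connected. For $B\subset\mathcal I_1^m$, the map $h_B$ consists of the components of $h$ indexed by $B$. We write $\mathbb R(x)$ for the field of real rational functions of $x$, and $\mathrm i=\sqrt{-1}$.

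## II. Problem Formulation

Consider the plants of [1]:

$$
\dot z_k=f_k(t,z_1,\dots,z_k)+G_k(t,z_1,\dots,z_k)\,z_{k+1},\quad k\in\mathcal I_1^r,\qquad z_{r+1}=u, \tag{1}
$$

where $z_k\in\mathbb R^n$. The unknown $f_k$ and $G_k$ are locally Lipschitz in the state, piecewise continuous in $t$, and bounded by continuous functions of the state. The symmetric part of each $G_k$ is uniformly positive definite.

We call $x:=z_1=(x_1,\dots,x_n)$ the position. The outputs $h:\mathbb R^n\to\mathbb R^m$, with Jacobian $J$, are subject to

$$
\underline\rho_i(t)<h_i(x)<\overline\rho_i(t),\qquad i\in\mathcal I_1^m. \tag{2}
$$

Of these constraints, $p$ are funnels, with both bounds finite. The others are one-sided. We take $p=m$ in Sections III and V. A *specification* is a choice of the finite bounds as bounded $\mathcal C^1$ functions with bounded derivatives.

Let $\psi_1,\dots,\psi_{m+p}$ be the finite slacks $h_i-\underline\rho_i$ and $\overline\rho_i-h_i$. Following [1], for $\nu>0$ define

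$$
\bar\alpha=\min_j\psi_j,\qquad \alpha=-\frac1\nu\ln\sum_j e^{-\nu\psi_j}. \tag{3}
$$

These satisfy

$$
\alpha\le\bar\alpha\le\alpha+\nu^{-1}\ln(m+p). \tag{4}
$$

Let $\bar\alpha^*(t)$ and $\alpha^*(t)$ be their maxima over $x$. The *margin* of a specification is $\inf_{t\ge0}\bar\alpha^*(t)$. The specification is *strictly feasible* if its margin is positive.

**Definition 1.** The map $h$ is *admissible* if every strictly feasible specification is satisfied, for all $t\ge0$, by some continuous curve $x(t)$.

The curve may start anywhere and may depend on the whole specification.

**Definition 2.** For $\mu>0$, a *$\mu$-obstruction* is a periodic specification with margin at least $\mu$ such that every continuous curve has $\bar\alpha(t,x(t))\le-\mu$ at some instant of every period.

An obstruction defeats every controller from every initial state, even if (2) is required only after a settling time. It remains an obstruction when time is rescaled, so its bounds may vary arbitrarily slowly.

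We use the positive result of [1] in the following form.

**Proposition 1 ([1, Theorem 1]).** Let $h$ be $\mathcal C^2$, and let $-\alpha$ be coercive and invex for all constant bounds. Consider a specification with margin greater than $\nu^{-1}\ln(m+p)$. For every plant (1), initial state and $T>0$, the control law of [1], tuned to the initial state as prescribed there, keeps all signals bounded and enforces (2) for $t\ge T$.

The proof in [1] needs a lower bound on $\|\nabla_x\alpha\|$ that is uniform in time. It is available here because the bounds range over a compact set of constant bounds, and $-\alpha$ is invex for each of them. Hence, whenever $c_1\le c_2<\inf_t\alpha^*(t)$,

$$
\inf\{\|\nabla_x\alpha(t,x)\|:\ t\ge0,\ c_1\le\alpha(t,x)\le c_2\}>0. \tag{5}
$$

We pose the following assumptions on the output map.

**Assumption 1.** Each $h_i$ is a real polynomial of degree at most two.

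**Assumption 2.** $\|h(x)\|\to\infty$ as $\|x\|\to\infty$.

**Assumption 3.** The points $x$ with $h^{-1}(h(x))=\{x\}$ are dense in $\mathbb R^n$.

For funnel constraints, Assumption 2 is the coercivity assumption of [1]. Let $q$ be the homogeneous quadratic part of $h$. Under Assumption 1,

$$
h(x+v)=h(x)+J(x)v+q(v),\qquad x,v\in\mathbb C^n. \tag{6}
$$

**Remark 1.** By (6), $h(x+v)-h(x-v)=2J(x)v$. A quadratic map is therefore injective if and only if $J$ has rank $n$ everywhere. In particular, Assumption 3 holds for all coercive quadratic funnel outputs that satisfy Condition I or II. Assumption 3 also implies that $J$ has rank $n$ somewhere. Otherwise, the constant rank theorem would give nontrivial fibers through all points of an open set.

**Objective:** Characterize the admissible maps under Assumptions 1–3, and compare them with the maps covered by Proposition 1.

## III. Main Results

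We first reduce admissibility to a connectedness property. We then show that this property makes any $n$ functionally independent quadratic outputs rationally invertible. Comparing the inverses for different choices of outputs leaves only affine relations between them.

### A. Obstructions from Disconnected Constraint Sets

**Lemma 1.** Let $h$ be continuous and satisfy Assumptions 2 and 3. If $h^{-1}(R)$ is disconnected for some box $R$, then there is a $\mu$-obstruction for some $\mu>0$.

*Proof:* See Appendix A.

We call $h$ *box-connected* if $h^{-1}(R)$ is connected for every box $R$. Since boxes may be unbounded, every $h_B$ is then box-connected too.

### B. Rational Invertibility of Quadratic Maps

**Lemma 2.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most two with $\det D\Phi\not\equiv0$. Suppose that $\Phi^{-1}(\Phi(x))=\{x\}$ whenever $\det D\Phi(x)\ne0$. Then $\Phi$ has a rational inverse, that is, $\mathbb R(\Phi_1,\dots,\Phi_n)=\mathbb R(x)$. Moreover, $\Phi(\mathbb R^n)$ is dense in $\mathbb R^n$.

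*Proof:* See Appendix B.

**Remark 2.** Lemma 2 fails in degree three, as $x\mapsto x+x^3$ shows. The inverse also need not be polynomial: the diffeomorphism $(x_1,\ x_2+x_1x_3,\ x_3-x_1x_2)$ has Jacobian determinant $1+x_1^2$.

### C. Affine Structure of Box-Connected Maps

Call $B\subset\mathcal I_1^m$ a *basis* if $|B|=n$ and $\det Dh_B\not\equiv0$. By Remark 1, a basis exists under Assumptions 1 and 3.

**Lemma 3.** Let $h$ be box-connected and satisfy Assumption 1, and let $B$ be a basis. Then $h_B$ satisfies the hypotheses of Lemma 2, and every $h_j$ is an affine function of $h_B$.

*Proof:* See Appendix C.

**Lemma 4.** If, in addition, Assumption 2 holds, then $h_B$ is a diffeomorphism of $\mathbb R^n$.

*Proof:* See Appendix D.

### D. The Dichotomy

**Theorem 1.** Let all constraints in (2) be funnels, and let Assumptions 1–3 hold. The following are equivalent:

- **(a)** $h$ is admissible.
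- **(b)** $h$ is box-connected.
- **(c)** $h=A\Phi+b$, where $\Phi$ consists of $n$ of the outputs and is a diffeomorphism of $\mathbb R^n$, $A\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$.
- **(d)** $-\alpha$ is invex for all constant bounds and all $\nu>0$.

If they hold, Proposition 1 applies to every specification of margin $\epsilon>0$, with any $\nu>\ln(2m)/\epsilon$. If they fail, there is a $\mu$-obstruction for some $\mu>0$.

*Proof:* Lemma 1 gives (a) ⇒ (b), and it gives the obstruction when (b) fails. Lemmas 3 and 4 give (b) ⇒ (c).

Under (c), all slacks are affine in $\xi=\Phi(x)$, so $\alpha$ is concave in $\xi$. Since $D\Phi$ is invertible, every critical point in $x$ is critical in $\xi$, and is thus a global maximizer. This proves (d).

Assume (d). Take a specification of margin $\epsilon>0$ and let $\nu>\ln(2m)/\epsilon$. The hypotheses of Proposition 1 then hold. By (4), we can fix $c$ with $0<c<\inf_t\alpha^*(t)$. Along solutions of $\dot x=k\nabla_x\alpha$,

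$$
\dot\alpha=k\|\nabla_x\alpha\|^2+\partial_t\alpha .
$$

The term $\partial_t\alpha$ is a convex combination of the $\partial_t\psi_j$, so it is bounded. By (5), for large $k$ we have $\dot\alpha>0$ wherever $\alpha=c$. A solution that starts with $\alpha>c$ therefore keeps $\alpha>c$, stays bounded, and exists for all time. This proves (a). ∎

Theorem 1 yields a certificate of impossibility that needs only the rank of the matrix of coefficients of $h$.

**Corollary 1.** In the setting of Theorem 1, an obstruction exists whenever the polynomials $1,h_1,\dots,h_m$ span a space of dimension greater than $n+1$. In particular, let $n$ quadratic outputs satisfy Condition II. Adding a funnel on any quadratic output that is not an affine combination of them creates an obstruction.

*Proof:* Under (c), the span has dimension $n+1$. In the second statement, Assumptions 2 and 3 are inherited from the first $n$ outputs. ∎

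In the plane, the parabolic coordinates of [1, Example 2] are essentially the only nonlinear possibility.

**Corollary 2.** In the setting of Theorem 1 with $n=2$, the map $h$ is admissible if and only if, in suitable linear coordinates,

$$
h_i(x)=a_ix_1+b_i(x_2+\kappa x_1^2)+c_i,\qquad i\in\mathcal I_1^m,
$$

where $\kappa$ does not depend on $i$ and the vectors $(a_i,b_i)$ span $\mathbb R^2$.

*Proof:* See Appendix E.

**Remark 3.** Theorem 1 concerns guarantees that hold for all bounds, as Conditions I and II do. A particular specification can still be enforceable when $h$ is not admissible. Establishing this requires information on the bounds beyond their feasibility and their speed.

## IV. One-Sided Constraints and Large Violations

Theorem 1 does not estimate $\mu$. When the position coordinates are among the funnel outputs, as with a rectangular workspace, the unavoidable violation has no upper bound. In this case one-sided constraints can be included as well.

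**Theorem 2.** Let Assumption 1 hold, and let $h_i(x)=x_i$ carry a funnel for each $i\in\mathcal I_1^n$. The remaining constraints may be funnels or one-sided. Exactly one of the following holds:

- **(i)** Every slack is concave in $x$, which is Condition I. Proposition 1 then applies to every strictly feasible specification for all sufficiently large $\nu$.
- **(ii)** For every $\mu>0$ there is a $\mu$-obstruction in which only one funnel moves.

*Proof:* See Appendix F.

**Remark 4.** In [1], the quality of a violating solution is measured by the gap $\alpha^*(t)-\alpha(t,x(t))$. By (4), a $\mu$-obstruction forces this gap to reach $2\mu-\nu^{-1}\ln(m+p)$ in every period. In case (ii), no controller can therefore bound the gap uniformly over specifications, even over those that never become infeasible.

## V. Examples

The first example illustrates the obstruction. The other two show that Assumptions 1 and 3 cannot be dropped from Theorem 1.

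**Example 1.** The outputs $h_1=x_1$ and $h_2=0.3x_1^2-x_2$ of [1, Example 2] are admissible. Add a funnel on $h_3=x_2$. Given $\mu>0$, choose $\lambda\ge2\mu$ with $0.3\lambda^2\ge4\mu$, and impose

$$
|h_2-0.3\lambda^2|<\mu,\qquad |h_3|<\mu .
$$

Let the funnel on $h_1$ widen from $(\lambda-\mu,\lambda+\mu)$ to $(-\lambda-\mu,\lambda+\mu)$, narrow to $(-\lambda-\mu,-\lambda+\mu)$, and return the same way. At each instant, one of the points $(\pm\lambda,0)$ has all slacks at least $\mu$.

A curve with $\bar\alpha>-\mu$ throughout a period must cross $x_1=0$. There it has $h_2=-x_2<2\mu$, but also $h_2>0.3\lambda^2-2\mu\ge2\mu$. So this specification is a $\mu$-obstruction.

**Example 2 (cubic outputs).** Let $\phi(s)=s+s^3$ and $h_i(x)=\phi(a_i^\top x+b_i)$, where the $a_i$ span $\mathbb R^n$. Assumptions 2 and 3 hold. Applying $\phi^{-1}$ to the bounds turns a strictly feasible specification into an equivalent, strictly feasible one for affine outputs. Hence $h$ is admissible.

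For every affine function $\ell$ we have $\phi(2\ell)-2\phi(\ell)=6\ell^3$, and such cubes span all polynomials of degree at most three. Admissible cubic outputs can therefore span a space of dimension $\binom{n+3}{3}$, compared with $n+1$ in Corollary 1.

**Example 3 (two-to-one outputs).** Let $n=2$ and

$$
h(x)=(x_1^2-x_1x_2,\ x_2^2-x_1x_2,\ x_1x_2),\qquad
X(y)=\begin{bmatrix}y_1+y_3&y_3\\ y_3&y_2+y_3\end{bmatrix}.
$$

Then $X(h(x))=xx^\top$. Thus Assumptions 1 and 2 hold, $h$ determines $x$ up to sign, and the image of $h$ is $\{y:\lambda_{\min}(X(y))=0\}$. The three outputs are linearly independent, so (c) fails.

Nevertheless, $h$ is admissible. Since $X(y)$ is positive definite for $y>0$, the function $\lambda_{\min}(X(\cdot))$ increases strictly along positive directions. For a strictly feasible specification, it is therefore negative at $\underline\rho(t)$ and positive at $\overline\rho(t)$. It has a unique zero $y(t)$ on the segment between them, and this zero is continuous in $t$.

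Let $x_1(t)+\mathrm ix_2(t)$ be a continuous square root of $y_1(t)-y_2(t)+2\mathrm iy_3(t)$. One obtains it by choosing a branch on each interval where the radicand is nonzero. The matrices $xx^\top$ and $X(y)$ then have the same traceless part and the same least eigenvalue. Hence $h(x(t))=y(t)$, and (2) holds.

## VI. Conclusions

We classified the norm-coercive quadratic output maps that determine the position on a dense set and allow every strictly feasible funnel specification to be met. They are the compositions of the two types in [1, Lemma 3]. For all other maps in this class, some feasible specification defeats every controller, so relaxing invexity cannot extend the guarantee for all bounds.

Two questions remain open. The first is whether $\mu$ in Theorem 1 can always be taken arbitrarily large. The second is how to classify one-sided constraints when the positions are not among the funnel outputs.

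## Appendix A: Proof of Lemma 1

Let $U_a$ and $U_b$ be distinct components of $h^{-1}(R)$. They are open, so by Assumption 3 they contain points $a$ and $b$ that are the only preimages of $h(a)$ and $h(b)$. Let $y^-$ and $y^+$ be the componentwise minimum and maximum of $h(a)$ and $h(b)$.

By Assumption 2, $h$ maps closed sets to closed sets. Thus $h(\mathbb R^n\setminus U_a)$ is closed and omits $h(a)$, and likewise for $b$. For small $\mu>0$, the following therefore hold:

- $\|h(x)-h(a)\|_\infty<2\mu$ implies $x\in U_a$.
- $\|h(x)-h(b)\|_\infty<2\mu$ implies $x\in U_b$.
- $y^--2\mu\mathbf 1<y<y^++2\mu\mathbf 1$ implies $y\in R$.

Let the pair $(\underline\rho+\mu\mathbf 1,\ \overline\rho-\mu\mathbf 1)$ run periodically through

$$
(h(a),h(a))\to(y^-,y^+)\to(h(b),h(b))\to(y^-,y^+)\to(h(a),h(a)). \tag{7}
$$

It moves smoothly along straight segments, with zero velocity at their ends. At every instant, $h(a)$ or $h(b)$ lies between the two members of the pair. Hence the margin is at least $\mu$.

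Suppose that a continuous curve has $\bar\alpha>-\mu$ throughout a period. By the third property it stays in $h^{-1}(R)$. By the first two it visits both $U_a$ and $U_b$. This is impossible, since they are distinct components. ∎

## Appendix B: Proof of Lemma 2

By the semialgebraic Sard theorem [16, Ch. 9], the real critical values of $\Phi$ form a semialgebraic set of dimension less than $n$. Choose a nonzero real polynomial $P$ that vanishes on this set. By hypothesis, $P$ vanishes at every value that has two real preimages.

Let $y\in\mathbb R^n$ satisfy $P(y)\ne0$. We claim that all complex preimages of $y$ are real. Suppose instead that $\Phi(x+\mathrm iv)=y$ with $x,v\in\mathbb R^n$ and $v\ne0$. Writing $q$ for the quadratic part of $\Phi$, identity (6) gives

$$
\Phi(x+\mathrm iv)=\Phi(x)-q(v)+\mathrm i\,D\Phi(x)v .
$$

Hence $D\Phi(x)v=0$ and $y=\Phi(x)-q(v)$. Using (6) again, for every real $s\ne0$,

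$$
\Phi(x+sv)=\Phi(x)+s^2q(v)=\Phi(x-sv).
$$

This value has two real preimages. The polynomial $\tau\mapsto P(\Phi(x)+\tau q(v))$ therefore vanishes for all $\tau>0$, and so identically. Setting $\tau=-1$ gives $P(y)=0$, a contradiction.

It follows that every real $y$ with $P(y)\ne0$ has at most one complex preimage.

Since $\det D\Phi\not\equiv0$, the components of $\Phi$ are algebraically independent, and $d=[\mathbb C(x):\mathbb C(\Phi)]$ is finite. Every point outside some proper algebraic subset of $\mathbb C^n$ has exactly $d$ complex preimages [17, Prop. 7.16]. No proper algebraic subset of $\mathbb C^n$ contains $\mathbb R^n$, so one such point is real and has $P\ne0$. Thus $d=1$.

Consequently, $x=\Psi(\Phi(x))$ for a unique rational map $\Psi$. By uniqueness, $\Psi$ equals its complex conjugate, so it can be written with real coefficients. Algebraic independence also gives the identity $\Phi(\Psi(y))=y$. Hence $\Phi(\mathbb R^n)$ contains every real point at which $\Psi$ is defined, and these points are dense. ∎

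## Appendix C: Proof of Lemma 3

*Step 1: Lemma 2 applies to every basis $B$.* Suppose that $\det Dh_B(x)\ne0$ and $h_B(x')=h_B(x)=y$ with $x'\ne x$. By the inverse function theorem, there is a small sphere around $x$ that separates $x$ from $x'$ and on which $h_B\ne y$. For a small box $R\ni y$, the set $h_B^{-1}(R)$ misses this sphere but contains $x$ and $x'$. This contradicts box-connectedness.

Therefore, for every basis $B$, the map $h_B$ has dense image and

$$
\mathbb R(h_B)=\mathbb R(x). \tag{8}
$$

Fix a basis $B$ and an index $j\notin B$. By (8), $h_j=F(h_B)$ with $F=N/D$, where $N$ and $D$ are coprime real polynomials in $(y_i)_{i\in B}$.

*Step 2: $N$ and $D$ have degree at most one in each variable.* If $F$ does not depend on $y_i$, neither do $N$ and $D$. Otherwise, $B'=(B\setminus\{i\})\cup\{j\}$ is a basis, because

$$
\det Dh_{B'}=\pm(\partial_iF)(h_B)\,\det Dh_B\not\equiv0 .
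$$

Put $K=\mathbb R(h_{B\setminus\{i\}})$. Applying (8) to $B$ and to $B'$ gives $K(h_i)=K(h_j)$. By Gauss's lemma, $N$ and $D$ remain coprime as polynomials in $y_i$ over $K$. The degree formula for a rational function of one variable then yields

$$
\max\{\deg_{y_i}N,\ \deg_{y_i}D\}=[K(h_i):K(h_j)]=1 .
$$

*Step 3: $D$ is constant.* Suppose that $D$ involves $y_i$. By Step 2,

$$
D=D_1y_i+D_0,\qquad N=N_1y_i+N_0,
$$

where the coefficients are polynomials in the other variables and $D_1\not\equiv0$. Coprimality gives $E:=N_0D_1-N_1D_0\not\equiv0$.

Choose real values of the other variables with $D_1E\ne0$, and set $y_i=-D_0/D_1$. At the resulting point, $D=0$, $\partial_iD\ne0$ and $N=E/D_1\ne0$. On a small box $R$ around this point, $N$ has no zero and $D$ takes both signs.

The polynomial identity $D(h_B)\,h_j=N(h_B)$ shows that $D(h_B)$ has no zero on $h_B^{-1}(R)$. Since $h_B$ has dense image, $D(h_B)$ takes both signs there. So $h_B^{-1}(R)$ is disconnected, a contradiction.

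As $B$ and $j$ were arbitrary, every output is a polynomial in the outputs of any basis.

*Step 4: $F$ is affine.* Write $F=F_1y_i+F_0$, where $F_0$ and $F_1=\partial_iF$ are polynomials free of $y_i$. If $F_1\not\equiv0$, then $B'$ from Step 2 is a basis. In its variables, $h_i$ is represented by the rational function $(y_j-F_0)/F_1$. This representation is unique by algebraic independence, and Step 3 shows that it is a polynomial. Its coefficient of $y_j$ is $1/F_1$, so $F_1$ is constant.

Thus all partial derivatives of $F$ are constant. ∎

## Appendix D: Proof of Lemma 4

Put $\Phi=h_B$. Since $h$ is an affine function of $\Phi$, Assumption 2 makes $\Phi$ proper. Its image is then closed as well as dense, so $\Phi$ is onto.

Each fiber $\Phi^{-1}(y)$ is the intersection of the closures of $\Phi^{-1}(R_k)$, where $R_k$ are bounded boxes shrinking to $y$. These closures are nested, compact and connected. Hence every fiber is connected.

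Let $\Sigma$ be the semialgebraic set of values with more than one preimage, and suppose that $\Sigma\ne\emptyset$. By Lemma 3 it consists of critical values. Its real Zariski closure $Y$ is therefore a proper algebraic subset of $\mathbb R^n$, with $\dim Y=\dim\Sigma$. The set $X=\Phi^{-1}(Y)$ is also a proper algebraic subset.

Each fiber over $\Sigma$ is connected and has more than one point, so it has dimension at least one. Semialgebraic triviality [16, Ch. 9] gives

$$
\dim X\ge\dim\Phi^{-1}(\Sigma)\ge\dim Y+1. \tag{9}
$$

On the other hand, $\Phi:\mathbb R^n\setminus X\to\mathbb R^n\setminus Y$ is a proper continuous bijection, and hence a homeomorphism. We show that this forces $\dim X=\dim Y$.

Let $H_k$ denote Borel–Moore homology with coefficients in $\mathbb Z/2$. A nonempty real algebraic set $Z$ has a nonzero fundamental class, so $\dim Z$ is the largest $k$ with $H_k(Z)\ne0$ [16, Ch. 11]. For $Z\subsetneq\mathbb R^n$, consider the exact sequence

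$$
H_{k+1}(Z)\to H_{k+1}(\mathbb R^n)\to H_{k+1}(\mathbb R^n\setminus Z)\to H_k(Z)\to H_k(\mathbb R^n).
$$

Here $H_n(Z)=0$, and the only nonzero group of $\mathbb R^n$ is $H_n(\mathbb R^n)=\mathbb Z/2$. All the groups are finite-dimensional. Therefore, with $\delta$ the Kronecker symbol,

$$
\dim H_k(Z)=\dim H_{k+1}(\mathbb R^n\setminus Z)-\delta_{k,n-1},\qquad 0\le k\le n-1 .
$$

The topology of $\mathbb R^n\setminus Z$ thus determines $\dim Z$. Hence $\dim X=\dim Y$, which contradicts (9).

So $\Phi$ is bijective. By Remark 1, $D\Phi$ is invertible everywhere, and $\Phi$ is a diffeomorphism. ∎

## Appendix E: Proof of Corollary 2

Maps of the stated form satisfy (c) of Theorem 1. Conversely, let $\Phi$ be the diffeomorphism in (c). After an invertible affine change of its values, we may write $\Phi(x)=x+q(x)$.

Since $Dq(x)v=Dq(v)x$, we have $D\Phi(x)v=v+Dq(v)x$. If $Dq(v)$ were invertible for some $v\ne0$, a suitable $x$ would make this vector zero. Hence $\det Dq\equiv0$.

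The three coefficients of $\det Dq$ are nonzero multiples of the $2\times2$ minors of the coefficient matrix of $q$. The two components of $q$ are therefore proportional. Thus $q(x)=Q(x)w$ for a scalar quadratic form $Q$ and a vector $w\ne0$.

Now $\det D\Phi(x)=1+\nabla Q(x)^\top w$ is affine and has no zero, so $\nabla Q^\top w\equiv0$. In linear coordinates with $w=(0,1)$, this gives $Q=\kappa x_1^2$ and $\Phi=(x_1,\ x_2+\kappa x_1^2)$. ∎

## Appendix F: Proof of Theorem 2

The position funnels make $-\alpha$ coercive. If all slacks are concave, then $\alpha$ is concave. Proposition 1 then applies and excludes (ii).

Otherwise, some slack has the form $\rho(t)-g(x)$, where $g=\pm h_j$, $j>n$, and the quadratic part $Q$ of $g$ takes a negative value. Among the vectors $v$ with $Q(v)<0$, choose one whose support $I$ has the fewest elements. Fix $k\in I$, and choose the sign of $v$ so that $v_k>0$. By minimality,

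$$
Q(w)\ge0\quad\text{for every } w \text{ supported in } I\setminus\{k\}. \tag{10}
$$

Fix $\mu>0$. For $\lambda>2\mu/v_k$, put $a=\lambda v$ and $b=-\lambda v$. Let the funnel on $x_k$ move according to the $k$-th component of (7). Set every other finite bound to the tightest constant that leaves slack at least $\mu$ at both $a$ and $b$. This specification is periodic and has margin at least $\mu$.

Suppose that a continuous curve has $\bar\alpha>-\mu$ throughout a period. Then $x_k$ takes both signs, so $x_k=0$ at some instant. At that instant,

$$
|x_i|<\lambda|v_i|+2\mu\quad(i\ne k),\qquad g(x)<\max\{g(a),g(b)\}+2\mu. \tag{11}
$$

Write $x=w+e$, with $w$ supported in $I\setminus\{k\}$ and $e$ supported outside $I$. By (11), $\|w\|=O(\lambda)$ and $\|e\|_\infty<2\mu$. Here and below, the constants depend only on $g$, $v$ and $\mu$.

Expanding $g$ and using (10) gives $g(x)\ge Q(w)-O(\lambda)\ge-O(\lambda)$. However, (11) gives $g(x)\le\lambda^2Q(v)+O(\lambda)$. Since $Q(v)<0$, these estimates are incompatible for large $\lambda$. The specification is then a $\mu$-obstruction. ∎
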